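# Exact Horizon and Latency Limits of Identical Smooth Plan-Exchange Protocols for Linear Multi-agent Consensus, with Applications to Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines how long the prediction horizon must be when identical controllable linear agents seek leader-following consensus by exchanging plans. Each agent has $m$ independent inputs, and its plan of horizon $N_p$ reaches its neighbors after $d$ steps. The weighted graph is known only through a bound $\delta$ on the spectral radius of its normalized adjacency matrix. We consider all protocols that are common to the followers, use the weighted average of the neighbors' plans, and are idle and differentiable at consensus. Arbitrary memory and time variation are allowed. The optimal local convergence rate is obtained in closed form. On directed graphs it is below one if and only if $\delta\max\{\rho(A)^d,M(A)^{1/(mN_p)}\}<1$, where $\rho(A)$ and $M(A)$ are the spectral radius and Mahler measure of the agent dynamics. We also characterize the agents for which one linear time-invariant protocol, driven by plan differences, works on every leader-rooted graph. Finally, we design an input-constrained distributed model predictive controller. For small initial errors, it achieves consensus throughout the above range under a rank condition that all single-input agents satisfy.

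## I. Introduction

Distributed model predictive control (DMPC) coordinates a multi-agent system by letting each agent plan over a finite horizon and pass the plan to its neighbors. It has been developed for formations [2], platoons [3]–[5], and constrained consensus [6][7]. In the scheme of Bian, Du, Hu, and Liu [1], the terminal states of the plans follow a consensus protocol that respects the agent dynamics, which permits graphs with cycles. For unstable agents, the guarantee in [1] needs a rank-one input matrix and
$$\rho(W)\,M(A)<1,\tag{1}$$
where $W$ is the normalized adjacency matrix. The horizon does not appear in (1), although a longer plan is a longer message. It is therefore natural to ask what a horizon can achieve, and how long it has to be.

Two limiting cases are known from studies of consensusability. For single-input agents that exchange their states, conditions of type (1) were established in [8][9] and refined with dynamic filters in [10]. For agents that exchange a full estimate of the leader's state, the spectral radius replaces the Mahler measure [11]. A similar gap exists for graph-independent designs. Neutrally stable agents admit them [12][13], whereas fixed-gain protocols for integrator chains can lose stability on large graphs [14], which additional communication can prevent [15]. To the best of our knowledge, the exact law between these cases has not been published.

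This paper derives that law for identical, smooth protocols based on neighbor averages. Its contributions are as follows.

1) The optimal local rate is found for every controllable agent, horizon, and latency, over all directed or all undirected weighted graphs with $\rho(W)\le\delta$ (Theorem 1). Compared with [8]–[11], the result is exact for any number of inputs, and its converse covers time-varying protocols with unlimited memory. Latency is limited only by $\rho(A)$, and the required horizon depends on $A$ only through $M(A)$.

2) One linear time-invariant protocol driven by plan differences works on all leader-rooted weighted graphs if and only if $\rho(A)\le1$ and no unit-circle eigenvalue has algebraic multiplicity above $mN_p$ (Theorem 2). Compared with [12]–[15], this gives the exact amount of communication needed.

3) A terminal update law that revises several planned inputs is designed, with recursive feasibility and consensus for small initial errors (Theorems 3–5). Compared with [1], no rank-one assumption is needed. For single-input agents and unit latency, a static gain covers the whole directed-graph range of Theorem 1.

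Section II formulates the problem and Section III gives the designs. Section IV contains the analysis, Section V treats two vehicle models, and Section VI concludes.

*Notations:* Write $\|x\|_P=\sqrt{x^\top Px}$, and let $Z^{\mathsf H}$ be the conjugate transpose of $Z$. The eigenvalues of $A\in\mathbb R^{n\times n}$ are listed with multiplicity so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, with conjugate pairs adjacent. Thus $\rho(A)=|\lambda_1|$ and $M(A)=\prod_k\max\{1,|\lambda_k|\}$. The prediction of $x(t+k)$ made at time $t$ is $x(k|t)$, and $\log^+a=\max\{0,\log a\}$.

## II. Problem Formulation

This section describes the agents, the graphs, and the admissible protocols.

### A. Agent dynamics modeling

The followers $i=1,\dots,N$ and the leader $0$ obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_0(t+1)=Ax_0(t).\tag{2}$$
The input constraint is $u_i(t)\in\mathbb U_i$, where $\mathbb U_i\subset\mathbb R^m$ is compact and convex with the origin in its interior.

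*Assumption 1:* $(A,B)$ is controllable and $\operatorname{rank}B=m$.

At time $t$, agent $i$ chooses a plan
$$U_i(t)=\operatorname{col}\big(u_i(0|t),\dots,u_i(N_p-1|t)\big)\in\mathbb R^p,\qquad p=mN_p.$$
It applies the first input and transmits the predicted states $x_i(k|t)$, $0\le k\le N_p$. Since $B$ has full column rank, this message is linearly equivalent to $X_i(t)=\operatorname{col}(x_i(t),U_i(t))$. The leader transmits its free motion, so $U_0=0$.

### B. Communication topology modeling

Let $a_{ij}\ge0$ be the weight with which follower $i$ hears agent $j\in\{0,\dots,N\}$, with $a_{ii}=0$. Put $\mathbb I_i=\{j:a_{ij}>0\}$ and $\mathbb O_j=\{i:a_{ij}>0\}$.

*Assumption 2:* Every follower is reachable from the leader along a directed path.

For any quantity $y$, define the neighbor average $\bar y_i=\sum_{j=0}^Na_{ij}y_j/\sum_{j=0}^Na_{ij}$. Let $W\in\mathbb R^{N\times N}$ contain the coefficients of the followers in these averages. Assumption 2 implies $\rho(W)<1$, a standard property of substochastic matrices.

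Initial states are exchanged before the start. A message formed at time $t$ can be used from time $t+d$ on, where $d\ge1$ is the *latency*. The timing in [1] corresponds to $d=1$.

Fix $\delta\in(0,1)$. The *directed class* consists of all graphs, of any size, that satisfy Assumption 2 and $\rho(W)\le\delta$. The *undirected class* also requires $a_{ij}=a_{ji}$ for $i,j\ge1$. Define
$$(\Sigma,\vartheta)=\begin{cases}\big(\{\sigma\in\mathbb C:|\sigma|<\delta\},\ \delta\big),&\text{directed class},\\[2pt] \big((-\delta,\delta),\ \delta/(1+\sqrt{1-\delta^2})\big),&\text{undirected class}.\end{cases}\tag{3}$$

*Lemma 1:* In either class, all eigenvalues of $W$ lie in the closure of $\Sigma$. Every $\sigma\in\Sigma$ is an eigenvalue of $W$ for some graph of the class.

*Proof:* In the undirected class, $W$ is similar to a symmetric matrix, which gives the first claim. Two followers with $a_{12}=a_{21}=|\sigma|$ and $a_{i0}=1-|\sigma|$ realize a real $\sigma$.

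If $|\sigma|<\delta$ and $N$ is large, then $\sigma/\delta$ is a convex combination $\sum_{k=1}^{N-1}c_ke^{2\pi\mathrm ik/N}$. Take $a_{i,i+k}=\delta c_k$, with follower indices read cyclically, and $a_{i0}=1-\delta$. Then $W$ is circulant, has row sums $\delta$, and has the eigenvalue $\sigma$. ∎

### C. Control objective formulation

*Definition 1:* A *protocol* is a sequence of maps $\kappa_t$, common to all followers and all graphs considered, with
$$U_i(t)=\kappa_t\big(x_i(0),\bar x_i(0),\bar U_i(0),\dots,\bar U_i(t-d)\big).\tag{4}$$
Each $\kappa_t$ is differentiable at the origin and is idle at consensus, meaning $\kappa_t(x,x,0,\dots,0)=0$ for all $x$.

The arguments in (4) determine the agent's own history and all averaged messages received so far. Hence (4) includes dynamic controllers of any order and delay predictors. It also includes identical linear-quadratic DMPC laws that track the neighbor average, where their inequality constraints are inactive.

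Let $e=\operatorname{col}(x_1-x_0,\dots,x_N-x_0)$. A protocol has *rate* $r>0$ on a class if, for every graph in the class, there are $c,\epsilon>0$ such that
$$\|e(t)\|\le c\,r^t\|e(0)\|\quad\text{for all }t\ge0\text{ whenever }\|e(0)\|\le\epsilon.\tag{5}$$
The objective is to find the infimum of the possible rates.

*Remark 1:* Definition 1 excludes agent-dependent laws, laws designed for one known graph, and nonsmooth mechanisms such as spanning-tree selection. No impossibility claim is made for them.

## III. Protocol and DMPC Controller Design

This section first builds a periodic protocol, which will approach the optimal rate. It then builds a constrained DMPC scheme that can use this protocol, or a static gain, to update its terminal states.

### A. Periodic protocol design

Choose coordinates in which $A$ is in real Schur form, with coordinate $k$ associated with $\lambda_k$. For an integer $h\ge0$, let $\pi_h(\sigma)=\sigma^h$ for the directed class. For the undirected class, let $\pi_h(\sigma)=\mathsf T_h(\sigma/\delta)/\mathsf T_h(1/\delta)$, where $\mathsf T_h$ is the Chebyshev polynomial. In both cases $\pi_h(1)=1$ and $|\pi_h|\le2\vartheta^h$ on the closure of $\Sigma$.

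Choose integers $N_f\ge2$ and $h_1,\dots,h_n$, equal on conjugate pairs, with
$$0\le h_k\le N_f-1,\qquad \sum_kh_k\le pdN_f.\tag{6}$$
The period is $T=(N_f+1)d+n$. In a period starting at $t_0$, let $e^k\in\mathbb R^N$ collect the $k$th coordinates of the errors at $t_0$, and put $y_i^{k,l}=[(W-I)^le^k]_i$. Each agent runs three phases.

1) *Waiting.* Set $U_i=0$ for $d$ steps. The agent then knows $\bar x_i(t_0)-x_i(t_0)$, whose coordinates are $y_i^{k,1}$.

2) *Averaging.* This phase has $N_f$ frames of $d$ steps. A *slot* specifies a step within a frame and an entry of $U_i$, so there are $pd$ slots. A *cell* is one slot in one frame. List the $pdN_f$ cells slot by slot, chronologically within each slot. Assign consecutive runs of $h_1,\dots,h_n$ cells to the coordinates, as in McNaughton's wrap-around rule [16]. Put $y_i^{k,l}$ in the chronologically $l$th cell of coordinate $k$, and put zero in unused cells.

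3) *Steering.* Form $v_i\in\mathbb R^n$ with coordinates $[(\pi_{h_k}(W)-I)e^k]_i$. Use the last $n$ applied inputs, with all other plan entries zero, to obtain
$$x_i(t_0+T)=A^T\big(x_i(t_0)+v_i\big).\tag{7}$$

*Lemma 2:* These rules define a linear protocol that uses only differences from the current period. On every graph of the class, the map $e(t_0)\mapsto e(t_0+T)$ has spectral radius at most $2\max_k|\lambda_k|^T\vartheta^{h_k}$.

*Proof:* Suppose an entry of $U_i$ carries $y_i^{k,l}$. Since $U_0=0$, the same entry of $\bar U_i-U_i$ equals $y_i^{k,l+1}$, and it is available $d$ steps later.

Cells in one slot are at least $d$ steps apart. A run that meets two slots occupies the last frames of one and the first frames of the other. By (6), a whole frame separates these two parts. Hence Phase 2 is causal.

Since $\pi_h(1)=1$, the $k$th coordinate of $v_i$ is a linear combination of the known numbers $y_i^{k,1},\dots,y_i^{k,h_k}$. By controllability, (7) is met by inputs that are linear in $v_i$ and in the inputs applied earlier in the period.

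Finally, triangularize $W$. The period map becomes block triangular, with diagonal blocks $A^T\operatorname{diag}\{\pi_{h_k}(\sigma)\}$ indexed by the eigenvalues $\sigma$ of $W$. Since $h_k$ is constant on each real Schur block, their eigenvalues are $\lambda_k^T\pi_{h_k}(\sigma)$. Lemma 1 gives the bound. ∎

### B. Open-loop optimization problem design

Choose a *depth* $L$ with $1\le L\le\min\{n,N_p\}$ and a margin $0<\varepsilon\le1/L$. Put $\beta_k=1-\varepsilon\max\{0,k-N_p+L\}$.

Optimal plans $x_i^*(k|t)$ are extended beyond $k=N_p$ with zero input. For $t<0$, set $u_i^*(k|t)=0$ and $x_i^*(k|t)=A^{t+k}x_i(0)$ whenever $t+k\ge0$. For the leader, $x_0^*(k|t)=x_0(t+k)$.

*Problem $\mathcal P_i(t)$:* Minimize
$$\begin{aligned}J_i(t)=\sum_{k=0}^{N_p-1}\Big(&\|u_i(k|t)\|_{R_i}+\|x_i(k|t)-x_i^*(k+1|t-1)\|_{F_i}\\&+\sum_{j\in\mathbb I_i}\|x_i(k|t)-x_j^*(k+d|t-d)\|_{G_i}\Big)\end{aligned}\tag{8}$$
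*subject to* the dynamics (2) and
$$x_i(0|t)=x_i(t),\qquad u_i(k|t)\in\beta_k\mathbb U_i,\qquad x_i(N_p|t)=\xi_i(t+1).\tag{9}$$
Here $R_i\ge0$, $F_i\ge0$, and $G_i>0$. The cost is that of [1], with delayed neighbor plans. The factors $\beta_k$ leave room to revise the last $L$ inputs.

### C. Update law design for terminal states

Let $B_L=[A^{L-1}B,\dots,AB,B]$ and $p_L=\operatorname{rank}B_L$. The terminal states evolve by
$$\xi_i(t+1)=A\xi_i(t)+B_Lw_i(t),\qquad \xi_i(0)=A^{N_p-1}x_i(0),\tag{10}$$
with $w_0=0$. Only $p_L$ independent columns of $B_L$ are used, and the other entries of $w_i$ are zero.

The plan formed at time $t$ reveals $\xi_i(t+1)$. Thus (10) is itself a system of the form in Section II, with $p_L$ inputs and horizon one. A *terminal law* is a protocol for this system.

One terminal law is provided by Section III.A. For $m=d=1$, a simpler one is
$$w_i(t)=K\big(\bar\xi_i(t)-\xi_i(t)\big),\qquad K=(B_L^\top PB_L+I)^{-1}B_L^\top PA,\tag{11}$$
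where $Q>0$ and $P$ solves the modified algebraic Riccati equation
$$P=A^\top PA-(1-\delta^2)A^\top PB_L(B_L^\top PB_L+I)^{-1}B_L^\top PA+Q.\tag{12}$$
The design in [1] corresponds to $L=1$.

*Lemma 3:* Suppose Assumption 1 holds, $m=1$, and $\delta\max\{\rho(A),M(A)^{1/L}\}<1$. Then (12) has a solution $P>0$, and $A-(1-\sigma)B_LK$ is Schur stable for all $|\sigma|\le\delta$.

*Proof:* Denote the right side of (12) by $\mathcal R(P)$. For $P\ge0$,
$$x^\top\mathcal R(P)x=\|x\|_Q^2+\delta^2\|Ax\|_P^2+(1-\delta^2)\min_w\big(\|Ax+B_Lw\|_P^2+\|w\|^2\big).$$
As in [17], the iterates $P_{l+1}=\mathcal R(P_l)$ with $P_0=0$ are therefore nondecreasing. If they are bounded, their limit solves (12) and is at least $Q$.

Suppose they are unbounded. Let $V^\top V$ be a limit point of $P_l/\operatorname{tr}P_l$, where $V$ has full row rank $k\ge1$. From $P_l\le\mathcal R(P_l)$ we obtain, for all $x$ and $w$,
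$$\|Vx\|^2\le\delta^2\|VAx\|^2+(1-\delta^2)\|VAx+VB_Lw\|^2.$$
Taking $w=0$ gives $\ker VA\subseteq\ker V$, and these kernels coincide by dimension. Hence $VA=A_VV$ for a $k\times k$ matrix $A_V$ whose eigenvalues are among those of $A$. The single-input pair $(A_V,VB)$ is controllable, so $VB_L$ has rank $\min\{k,L\}$.

Let $\Pi$ be the orthogonal projector onto the range of $VB_L$. Minimizing over $w$ gives $\|y\|\le\|(I-(1-\delta)\Pi)A_Vy\|$ for all $y$. Thus $1\le\delta^{\min\{k,L\}}|\det A_V|$. This contradicts the hypothesis, since $|\det A_V|\le\min\{\rho(A)^k,M(A)\}$.

Finally, put $A_\sigma=A-(1-\sigma)B_LK$. For $|\sigma|\le\delta$, expansion gives
$$A_\sigma^{\mathsf H}PA_\sigma\le A^\top PA-(1-|\sigma|^2)K^\top(B_L^\top PB_L+I)K\le P-Q.\qquad∎$$

### D. DMPC algorithm design

Table I summarizes the scheme. After initialization, only predicted state trajectories are transmitted.

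TABLE I. DMPC ALGORITHM FOR FOLLOWER $i$ AT TIME $t$

| Step | Action |
|---|---|
| 1 | Read the plans that the agents in $\mathbb I_i$ formed at time $t-d$. |
| 2 | Compute $w_i(t)$ from the terminal law and $\xi_i(t+1)$ from (10). |
| 3 | Find any minimizer of $\mathcal P_i(t)$. |
| 4 | Apply $u_i^*(0|t)$ and send $x_i^*(\cdot|t)$ to the agents in $\mathbb O_i$. |

## IV. Closed-Loop System Analysis

This section establishes the two exact limits. It then proves terminal consensus, recursive feasibility, and closed-loop consensus for the DMPC scheme.

### A. Convergence rate analysis

The constant in (5) may depend on the graph. The next lemma handles this. It is a form of the classical polynomial estimates of Bernstein, Walsh, and Leja; see [18] for the use of such estimates in matrix iterations.

*Lemma 4:* Let $g_t$ be polynomials with $\deg g_t\le\alpha t+\alpha_0$ and $\sup_t|g_t(\sigma)|<\infty$ for each $\sigma\in\Sigma$. Then $\limsup_t|g_t(1)|^{1/t}\le\vartheta^{-\alpha}$.

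*Proof:* By Baire's theorem, the $g_t$ are uniformly bounded on some real interval inside $\Sigma$. Bernstein's growth inequality for that interval gives a constant $c_1$ with $|g_t(\sigma)|\le c_1^t$ for $|\sigma|\le1$ and $t\ge1$.

Fix $0<\delta'<\delta$ and define $\vartheta'$ from $\delta'$ by (3). Put $\psi(\zeta)=\delta'/\zeta$ in the directed case and $\psi(\zeta)=\delta'(\zeta+1/\zeta)/2$ in the undirected case. Then $\psi(\vartheta')=1$, and $\psi$ maps the unit circle into $\Sigma$.

The function $\zeta^{\deg g_t}g_t(\psi(\zeta))$ is a polynomial, so the logarithm of its modulus is subharmonic. With $\omega$ the Poisson measure at $\vartheta'$,
$$\log|g_t(1)|+(\deg g_t)\log\vartheta'\le\int_{|\zeta|=1}\log^+|g_t(\psi(\zeta))|\,d\omega(\zeta).$$
After division by $t$, the integrand is uniformly bounded and tends to zero pointwise. Apply dominated convergence and let $\delta'\to\delta$. ∎

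*Theorem 1:* Suppose Assumption 1 holds, consider either graph class, and define
$$r^\star=\max_{1\le k\le n}\Big(|\lambda_1\cdots\lambda_k|\;\vartheta^{\min\{k/d,\;mN_p\}}\Big)^{1/k}.\tag{13}$$

(a) No protocol in the sense of Definition 1 has a rate $r<r^\star$ on the class, even without input constraints.

(b) For every $r>r^\star$, the protocol of Section III.A has rate $r$ for suitable $N_f$ and $h_k$. If $r<1$, all its planned inputs are admissible when $e(0)$ is sufficiently small.

Consequently, a rate below one is achievable if and only if
$$\vartheta\,\max\big\{\rho(A)^d,\ M(A)^{1/(mN_p)}\big\}<1.\tag{14}$$

*Proof:* (a) Let a protocol have rate $r$, and take $x_0(0)=0$. For each $t$, the map $e(0)\mapsto e(t)$ is differentiable at zero. By (5), its derivative has norm at most $cr^t$. This derivative is the response of the network under the linearized protocol.

Since the protocol is idle at consensus, its linearization has the form
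$$U_i(s)=C_s\big(x_i(0)-\bar x_i(0)\big)+\sum_{l\le s-d}H_{sl}\bar U_i(l).$$
Fix $t$ and stack these matrices over $0\le s<t$ into $C\in\mathbb R^{pt\times n}$ and $H\in\mathbb R^{pt\times pt}$. Let $\Gamma$ map the stacked plans to their contribution to the state at time $t$. The nonzero blocks of $H$ lie at least $d$ block rows below the diagonal. Therefore $H^{\lceil t/d\rceil}=0$ and $\det(I-\sigma H)=1$.

If $Wv=\sigma v$, the linearized network maps $v\otimes x$ to $v\otimes\Phi_t(\sigma)x$, where
$$\Phi_t(\sigma)=A^t+(1-\sigma)\Gamma(I-\sigma H)^{-1}C.\tag{15}$$
This matrix polynomial does not depend on the graph. By Lemma 1, for each $\sigma\in\Sigma$ there is a finite $c(\sigma)$ with $\|\Phi_t(\sigma)\|\le c(\sigma)r^t$ for all $t$.

Let $Z\in\mathbb C^{n\times k}$ have orthonormal columns spanning an $A$-invariant subspace with eigenvalues $\lambda_1,\dots,\lambda_k$. Put
$$g_t(\sigma)=r^{-kt}\det\big(Z^{\mathsf H}\Phi_t(\sigma)Z\big).$$
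Then $|g_t(\sigma)|\le c(\sigma)^k$ on $\Sigma$, and $g_t(1)=(\lambda_1\cdots\lambda_k/r^k)^t$.

There are two bounds on the degree of $g_t$. First, each entry of (15) has degree at most $\lceil t/d\rceil$, so $\deg g_t\le k\lceil t/d\rceil$. Second, the Schur complement formula gives
$$r^{kt}g_t(\sigma)=\det\begin{bmatrix}I-\sigma H&-(1-\sigma)CZ\\ Z^{\mathsf H}\Gamma&Z^{\mathsf H}A^tZ\end{bmatrix}.$$
Only the first $pt$ rows depend on $\sigma$, and they do so affinely. Hence $\deg g_t\le pt$.

Lemma 4 with $\alpha=\min\{k/d,p\}$ yields $|\lambda_1\cdots\lambda_k|/r^k\le\vartheta^{-\alpha}$. Since $k$ is arbitrary, $r\ge r^\star$.

(b) Take $r^\star<r'<r$ and put
$$f_k=\frac{\log^+(|\lambda_k|/r')}{\log(1/\vartheta)}.$$
The term $k=1$ in (13) gives $f_k\le f_1\le1/d$. The term whose index is the number of eigenvalues with modulus above $r'$ gives $\sum_kf_k\le p$. If there is no such eigenvalue, this sum is zero.

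Thus $h_k=\lfloor df_k(N_f-1)\rfloor$ satisfies (6). As $N_f\to\infty$, we have $h_k/T\to f_k$, and so
$$\big(2|\lambda_k|^T\vartheta^{h_k}\big)^{1/T}\to|\lambda_k|\vartheta^{f_k}\le r'.$$
By Lemma 2, one sufficiently large $N_f$ makes the spectral radius of the period map less than $r^T$ on every graph of the class. Within a period, all errors and plans are fixed linear functions of $e(t_0)$. This proves (5), together with a bound of the same form on the plans. For $r<1$, that bound gives admissibility for small $e(0)$.

Finally, $r^\star<1$ holds exactly when $|\lambda_1\cdots\lambda_k|\vartheta^{k/d}<1$ and $|\lambda_1\cdots\lambda_k|\vartheta^p<1$ for all $k$. These two families of inequalities are equivalent to (14). ∎

*Remark 2:* Condition (14) separates into
$$d\log\rho(A)<\log\frac1\vartheta,\qquad N_p>\frac{\log M(A)}{m\log(1/\vartheta)}.$$
No horizon compensates for excessive latency, and admissible latency requires no extra horizon. For example, take a single-input agent with six eigenvalues of modulus $1.05$, and the directed class with $\delta=0.9$. Then $\delta M(A)>1$, so (1) does not cover the class. A rate below one is achievable exactly when $N_p\ge3$ and $d\le2$.

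*Remark 3:* The case $N_p=d=1$ is ordinary state exchange. There (14) is the exact consensusability condition for multi-input agents under the protocols of Definition 1. Time sharing among unstable modes is familiar from data-rate theorems [19]. Periodic polynomial filters for first-order consensus appear in [20].

### B. Graph-independent consensus analysis

A *linear time-invariant (LTI) protocol* generates $U_i(t)$ by a finite-dimensional causal LTI filter, common to all followers and driven by $\bar X_i(t-d)-X_i(t-d)$. It is *stabilizing* on a graph if the closed loop, consisting of errors, delay lines, and filter states, is Schur stable.

Let $\nu(A)$ be the largest algebraic multiplicity of an eigenvalue of $A$ on the unit circle, or zero if there is none.

*Theorem 2:* Suppose Assumption 1 holds, and fix any latency $d$. There is an LTI protocol that is stabilizing on every weighted graph satisfying Assumption 2 if and only if
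$$\rho(A)\le1\quad\text{and}\quad\nu(A)\le mN_p.\tag{16}$$
In that case, the filter can be chosen to have a finite impulse response (FIR).

*Proof:* *Necessity.* By Lemma 1, every $|\sigma|<1$ is an eigenvalue of some $W$. In the corresponding mode, the input of the delay line and filter is multiplied by $\sigma-1$. Rescaling their states moves this factor to $U\in\mathbb R^p$.

The modal matrix is therefore similar to $\mathsf A-(1-\sigma)\mathsf B\mathsf C$. Here $\mathsf B$ has $p$ columns, and $\mathsf A$ is block triangular with $A$ as a diagonal block. Its characteristic polynomial satisfies
$$\chi(z,\sigma)=\chi(z,0)\det\big(I_p-\sigma S(z)\big),\qquad S(z)=\mathsf C(zI-\mathsf A+\mathsf B\mathsf C)^{-1}\mathsf B.$$
Since $\chi(z,\sigma)\ne0$ for $|z|\ge1$ and $|\sigma|<1$, we have $\rho(S(z))\le1$ on the unit circle. Moreover, $zS(z)$ is analytic for $|z|\ge1$, including infinity.

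The maximum principle now gives $|\operatorname{tr}(zS(z))^l|\le p$ for all $l\ge1$ and $|z|\ge1$. Since $\rho(Y)=\limsup_l|\operatorname{tr}Y^l|^{1/l}$ for any square matrix $Y$, it follows that $\rho(S(z))\le1/|z|$. Consequently,
$$|\det(zI-\mathsf A)|=|\chi(z,1)|\ge|\chi(z,0)|\,(1-1/|z|)^p,\qquad|z|>1.$$
Thus $\det(zI-\mathsf A)$ has no zero outside the closed unit disc. Letting $z$ approach the circle radially shows that its zeros there have order at most $p$. This proves (16).

*Sufficiency.* The Schur stable part of $A$ needs no control, because its errors vanish when the inputs decay exponentially. We may therefore work with the part whose eigenvalues lie on the unit circle, and again call it $(A,B)$. Write $x_i(t+1)=Ax_i(t)+B_0U_i(t)$ with $B_0=[B,0]$. We first solve the problem for a convenient input matrix $B'$, and then transfer the solution to $B_0$.

*Step 1: a triangular design.* Let $\nu=\nu(A)$. Reorder a real Schur form so that $A$ is block upper triangular with diagonal blocks $A_1,\dots,A_\nu$, where $A_k$ contains one copy of each eigenvalue of multiplicity at least $k$. Each $A_k$ has simple eigenvalues on the unit circle, so a change of basis makes it orthogonal.

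Choose unit vectors $b_k$ with $(A_k,b_k)$ controllable, and set
$$B'=\big[\operatorname{diag}\{b_k\},\,0\big],\qquad K'=\frac1{2d+1}\begin{bmatrix}\operatorname{diag}\{b_k^\top A_k^{d+1}\}\\0\end{bmatrix}.$$
The padding gives $B'$ exactly $p\ge\nu$ columns. The pair $(A,B')$ is controllable, as the eigenvector test applied to the first nonzero block of a left eigenvector shows.

We claim that
$$\eta(t+1)=A\eta(t)-(1-\sigma)B'K'\eta(t-d)\tag{17}$$
is exponentially stable for $|\sigma|<1$. By triangularity, it suffices to exclude a characteristic root $z$ with $|z|\ge1$ in each diagonal block.

If $z$ is not an eigenvalue of $A_k$, the characteristic equation reads
$$\frac{b_k^\top\Omega^{d+1}(I-\Omega)^{-1}b_k}{2d+1}=-\frac1{1-\sigma},\qquad\Omega=A_k/z.$$
The matrix $\Omega$ is normal. For $|\zeta|\le1$ and $\zeta\ne1$,
$$\operatorname{Re}\frac{\zeta^{d+1}}{1-\zeta}=\operatorname{Re}\Big(\frac1{1-\zeta}-\sum_{l=0}^d\zeta^l\Big)\ge-\frac{2d+1}2.$$
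The left side of the characteristic equation thus has real part at least $-1/2$. The right side has real part below $-1/2$, a contradiction.

If $z$ is an eigenvalue of $A_k$, let $q$ be its eigenvector. It is also a left eigenvector, and $q^{\mathsf H}b_k\ne0$. Suppose $z^tv$ solves the block recursion. Multiplying by $q^{\mathsf H}$ gives $b_k^\top A_k^{d+1}v=0$. Then $A_kv=zv$, so $v$ is a multiple of $q$ with $b_k^\top v=0$. Hence $v=0$, and the claim is proved.

*Step 2: change of input matrix.* Regard the state space as an $\mathbb R[s]$-module on which $s$ acts as $A^{-1}$. By controllability, the maps
$$\sum_lv_ls^l\mapsto\sum_lA^{-l}B_0v_l,\qquad\sum_lv_ls^l\mapsto\sum_lA^{-l}B'v_l$$
are surjective homomorphisms from $\mathbb R[s]^p$.

By the Smith normal form, a unimodular change of basis in each domain turns the kernel into $\bigoplus_k\phi_k\mathbb R[s]$. In both cases the $\phi_k$ are the invariant factors of $A^{-1}$, padded with ones. Two surjections with the same kernel differ by a module automorphism. Hence there are a unimodular matrix $E(s)=\sum_lE_ls^l$ and an invertible $\Theta$ commuting with $A$ such that
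$$\sum_lA^{-l}B_0E_l=\Theta B'.$$

Now read $s$ as the unit delay. Define $\tilde u_i=E(s)^{-1}U_i$ and
$$\tilde x_i(t)=\Theta^{-1}\Big(x_i(t)+\sum_{k\ge1}D_k\tilde u_i(t-k)\Big),\qquad D_k=\sum_{l\ge k}A^{k-1-l}B_0E_l.$$
Since $E^{-1}$ is polynomial, $\tilde x_i$ is an FIR function of the messages $X_i$. The identities $AD_k=B_0E_k+D_{k+1}$ and $AD_0=\Theta B'$ give
$$\tilde x_i(t+1)=A\tilde x_i(t)+B'\tilde u_i(t).$$

Apply the FIR protocol $U_i=E(s)K's^d(\bar{\tilde x}_i-\tilde x_i)$. After finitely many steps, and after triangularizing $W$, the errors $\tilde x_i-\tilde x_0$ obey a cascade of systems (17) with $|\sigma|<1$. They decay exponentially. So do $\tilde u_i$, $U_i$, $x_i-x_0$, and the stored differences. ∎

*Remark 4:* Time invariance is essential for the multiplicity bound. If $\rho(A)\le1$, the periodic protocol with $N_p=1$ and all $h_k=1$ has period eigenvalues $\lambda_k^T\sigma$. It therefore converges on every graph satisfying Assumption 2.

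### C. Terminal consensus analysis

*Theorem 3:* Suppose Assumption 1 holds. A terminal law of depth $L$ with a rate below one on the chosen class exists if and only if
$$\vartheta\max\{\rho(A)^d,M(A)^{1/p_L}\}<1.\tag{18}$$
Under (18), one can use the periodic law. When $m=d=1$ and the class is directed, one can also use the static law (11). For either law and each graph of the class, there are $c>0$ and $r\in(0,1)$ with
$$\|\xi_i(t)-\xi_0(t)\|+\|w_i(t)\|\le c\,r^t\|e(0)\|.\tag{19}$$

*Proof:* Apply Theorem 1 to (10), which has $p_L$ inputs and horizon one. The bound on $w_i$ is the bound on the plans in part (b).

For $m=1$ we have $p_L=L$. Under (11), the terminal errors evolve by the matrix $I\otimes A-(I-W)\otimes B_LK$. Triangularize $W$ and apply Lemma 3. Compactness of the disc $|\sigma|\le\delta$ gives a common rate. ∎

*Remark 5:* Take $L=\min\{n,N_p\}$. If $p_L=\min\{n,mN_p\}$, then (18) is equivalent to (14), because $M(A)^{1/n}\le\max\{1,\rho(A)\}$. This rank condition holds for every single-input agent. The cost (8) is nonsmooth, so the converse applies to the terminal law of this DMPC scheme and not to its optimizer. If $p_L=mN_p$, the terminal constraint fixes the whole plan, and a longer horizon is needed to leave room for optimization.

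### D. Recursive feasibility analysis

*Theorem 4:* Suppose the terminal law satisfies (19). For all sufficiently small $e(0)$, every problem $\mathcal P_i(t)$, $t\ge0$, has a solution, and all applied inputs are admissible.

*Proof:* By (19), when $e(0)$ is small, each of the $L$ blocks of $w_i(t)$ lies in $\varepsilon\mathbb U_i$ for all $t$. Take the shifted inputs $u_i^*(k+1|t-1)$, $0\le k<N_p$, and add these blocks to the last $L$ of them. By (10), this candidate ends at $\xi_i(t+1)$.

For $k<N_p-L$, the input is unchanged and $\beta_k=1$. For $N_p-L\le k\le N_p-2$, convexity gives $\beta_{k+1}\mathbb U_i+\varepsilon\mathbb U_i=\beta_k\mathbb U_i$. The last input lies in $\varepsilon\mathbb U_i\subseteq\beta_{N_p-1}\mathbb U_i$, since $\varepsilon L\le1$.

Induction from the zero-input plan at $t=-1$ proves feasibility. Compactness gives a minimizer. ∎

### E. Closed-loop consensus analysis

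The last result adapts the cost comparison of [1][3][4] to deeper revisions and latency.

*Theorem 5:* Suppose Assumption 2 and (19) hold, $e(0)$ is as in Theorem 4, and the weights satisfy the condition of [1],
$$F_j\ge|\mathbb O_j|\sum_{i\in\mathbb O_j}G_i,\qquad j=1,\dots,N.\tag{20}$$
Then $x_i(t)-x_0(t)\to0$ for every follower.

*Proof:* Define the plan revisions $\Delta_j(k|t)=x_j^*(k|t)-x_j^*(k+1|t-1)$. They vanish for the leader and for $t<0$. For each fixed $k\ge N_p$, they equal $A^{k-N_p}B_Lw_j(t)=O(r^t)$.

Use the candidate from Theorem 4 at time $t+1$. It differs from the shifted plan by $O(r^t)$. Also, $x_i^*(N_p|t)-x_j^*(N_p+d|t-d)=O(r^t)$ by (19). The triangle inequality gives, for the optimal costs,
$$\begin{aligned}J_i^*(t+1)-J_i^*(t)\le{}&-\sum_{j\in\mathbb I_i}\|x_i(t)-x_j^*(d|t-d)\|_{G_i}-\sum_{k=0}^{N_p-1}\|\Delta_i(k|t)\|_{F_i}\\&+\sum_{j\in\mathbb I_i}\sum_{k=d}^{N_p+d-1}\|\Delta_j(k|t+1-d)\|_{G_i}+O(r^t).\end{aligned}$$
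Since $x_j(t)=x_j^*(d|t-d)+\sum_{k=0}^{d-1}\Delta_j(k|t-k)$, we also have
$$\|x_i(t)-x_j(t)\|_{G_i}\le\|x_i(t)-x_j^*(d|t-d)\|_{G_i}+\sum_{k=0}^{d-1}\|\Delta_j(k|t-k)\|_{G_i}.$$

Combine these inequalities and sum over $i$ and $0\le t\le t_1$. Every revision that occurs has time index at most $t_1$. Each $\Delta_j(k|t)$ occurs with a positive sign at most once for each $i\in\mathbb O_j$.

By (20) and the Cauchy–Schwarz inequality, $\sum_{i\in\mathbb O_j}\|v\|_{G_i}\le\|v\|_{F_j}$. The terms with $k<N_p$ are therefore cancelled, and those with $k\ge N_p$ are summable. Since $J_i^*\ge0$, letting $t_1\to\infty$ yields
$$\sum_{t=0}^\infty\sum_{i=1}^N\sum_{j\in\mathbb I_i}\|x_i(t)-x_j(t)\|_{G_i}<\infty.$$
The difference across every edge tends to zero, and Assumption 2 completes the proof. ∎

## V. Applications to Multi-vehicle Cooperation

This section evaluates the limits for the two single-input vehicle models of [1], sampled so that controllability is preserved.

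### A. Application 1: cooperative diving of underwater vehicles

The diving model has a simple eigenvalue at $1$ and two stable pitch eigenvalues. Hence $\nu(A)=1$. By Theorem 2, horizon one suffices for a graph-independent LTI protocol at any known latency.

Suppose $d=1$ and the pitch eigenvalues have modulus at most $\vartheta$. Then (13) gives $r^\star=\vartheta$ for every $N_p$, so longer plans cannot improve the rate.

### B. Application 2: platoon control of automated vehicles

With driveline lag $\tau$ and sampling time $\Delta t$, the eigenvalues are $1$, $1$, and $\mu=e^{-\Delta t/\tau}$. Hence $\nu(A)=2$. By Theorem 2, every LTI terminal law of depth one fails to be stabilizing on some weighted leader-rooted graph. This includes the law of [1] with any fixed gain.

For $d=1$, depth two removes this obstruction with a static gain. Let
$$V=\begin{bmatrix}1&\tau&0\\0&1&\tau\end{bmatrix},\qquad K=(VB_2)^{-1}VA.$$
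The kernel of $V$ is the eigenspace of $\mu$, and $VB_2$ is invertible by controllability. Since $K$ vanishes on $\ker V$ and $V(A-(1-\sigma)B_2K)=\sigma VA$, the modal eigenvalues are $\sigma$, $\sigma$, and $\mu$. Thus $w_i=K(\bar\xi_i-\xi_i)$ satisfies (19) on every graph obeying Assumption 2, and Theorems 4 and 5 apply.

For $\mu\le\vartheta$, formula (13) gives $r^\star=\sqrt\vartheta$ when $N_p=1$ and $d\in\{1,2\}$. It gives $r^\star=\vartheta$ when $N_p\ge2$ and $d=1$. A second planned input therefore doubles the optimal decay exponent at unit latency, and further inputs do not increase it.

## VI. Conclusion

This paper has determined the optimal local consensus rate of identical, smooth plan-exchange protocols based on neighbor averages, for graphs known through a spectral bound. The spectral radius of the agent limits the latency, and its Mahler measure sets the horizon. For graph-independent LTI protocols, the horizon is set by the largest multiplicity of a unit-circle eigenvalue. Under the rank condition of Remark 5, a constrained DMPC scheme covers the whole consensus range for small initial errors.

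The periodic protocol may need long periods near the optimal rate, and we give no useful bound on its transients. Determining the largest region of attraction that is compatible with a given rate and horizon remains open.
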